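# Tracking Equilibria without the Curse of Multi-agents: Optimal Exponents under Unknown Non-stationarity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how well the equilibria of a changing game can be tracked from bandit feedback when regret must be polynomial in the number of players. For $T$ episodes with unknown total variation $\Delta$ and an unknown number of switches $L$, Jiang et al. (2024) obtain dynamic regret $\widetilde O(\Delta^{1/5}T^{4/5})$ and $\widetilde O(L^{1/4}T^{3/4})$. From the same $\epsilon^{-2}$-sample oracles, we obtain $\widetilde O(T^{2/3}+\min\{\Delta^{1/4}T^{3/4},L^{1/3}T^{2/3}\})$. We prove that in Markov games, no algorithm that plays Markov policies and avoids the curse of multi-agents can improve these exponents. This holds even for coarse correlated equilibria, and even if every change is announced in advance. Matrix games are strictly easier: we track their correlated equilibria with regret $(1+\Delta)^{1/3}T^{2/3+1/J}$ for any fixed $J$, up to a factor polynomial in the number of players and without knowing $\Delta$.

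## 1 Introduction

In multi-agent reinforcement learning (MARL), the number of joint actions grows exponentially with the number of players. Much of the theory aims to avoid this curse of multi-agents. When the environment drifts, the players must also keep relearning their equilibrium, and every exploratory episode counts against them.

Jiang et al. (2024) gave a reduction for this problem that avoids the curse whenever its stationary oracles do. Their rate is $\Delta^{1/4}T^{3/4}$ for known $\Delta$. Their main theorem, for unknown $\Delta$, gives $\Delta^{1/5}T^{4/5}$. Both exceed the single-agent rate $\Delta^{1/3}T^{2/3}$, and they left lower bounds open. We show that the loss from not knowing $\Delta$ can be removed. The remaining loss is unavoidable in Markov games, but not in matrix games.

### 1.1 Main Contributions and Novelties

**1. A sharper parameter-free reduction (Section 4).** Under the assumptions of Jiang et al., we improve $\Delta^{1/5}T^{4/5}$ to $\Delta^{1/4}T^{3/4}$ and $L^{1/4}T^{3/4}$ to $L^{1/3}T^{2/3}$. Both follow from one bound, which also covers mixtures of jumps and drift.

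**2. A matching lower bound (Section 5).** We construct two-state games with $T^{o(1)}$ players and actions in which regret $\Delta^{1/4}T^{3/4-o(1)}$ is unavoidable. The transitions never change. Only the last-step rewards move, on a public schedule.

**3. The single-agent exponent in matrix games (Section 6).** For correlated equilibria with horizon one, we come arbitrarily close to the exponent $2/3$, with unknown $\Delta$ and without the curse.

### 1.2 Related Work

**(Stationary) multi-agent reinforcement learning.** Optimistic methods achieve $\sqrt T$ regret but pay for the joint action space (Liu et al., 2021). Daskalakis et al. (2022), Cui et al. (2023) and Wang et al. (2023) learn Markov equilibria without this cost, and Foster et al. (2023) give general conditions for avoiding it. These four works bound sample complexity rather than the gaps of the policies played. Hait et al. (2026) and Zhang (2026) control those gaps in a fixed two-player zero-sum matrix game.

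**Non-stationary (single-agent) reinforcement learning.** The optimal bandit rate is $\Delta^{1/3}T^{2/3}$ (Besbes et al., 2014). Parameter-free methods use random tests at many scales (Auer et al., 2019; Chen et al., 2019; Wei and Luo, 2021). We borrow this idea, along with the idea of Auer et al. of testing more often as detections accumulate.

**Non-stationary multi-agent reinforcement learning.** Zhang et al. (2022) and Anagnostides et al. (2023) assume full information. Duvocelle et al. (2022) and Dong et al. (2024) allow bandit feedback in monotone games. Liu et al. (2026) adapt to a changing opponent under a value-based regret. To our knowledge, the bounds of Jiang et al. (2024) are the best published ones for our setting.

## 2 Preliminaries

A Markov game $M$ has $m$ players, $S$ states, horizon $H$ and transition kernels $\mathbb P_h$. Player $i$ has $A_i\le A$ actions and rewards in $[0,1]$ with means $R_{h,i}$. The games $M^1,\dots,M^T$ are fixed in advance. In episode $t$, the learner chooses a Markov joint policy $\pi^t$ from its history and its own randomness. It then observes the states, actions and rewards of one trajectory in $M^t$.

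**Dynamic regret.** Let $V_i^M$ denote the value of player $i$. The coarse correlated equilibrium (CCE) gap is
$$\mathrm{Gap}^M(\pi)=\max_i\max_{\pi_i'}\big[V_i^M(\pi_i',\pi_{-i})-V_i^M(\pi)\big]_+ .$$
The Nash (NE) gap is the same quantity for product policies. In the correlated equilibrium (CE) gap, a deviation may also depend on the player's current recommended action. All gaps lie in $[0,H]$, and the CE gap is at least the CCE gap. We write $\mathrm{Gap}_t$ for the gap in $M^t$ and set $\mathrm{Regret}(T)=\sum_t\mathrm{Gap}_t(\pi^t)$.

**Non-stationarity measure.** Let
$$\|M-M'\|=\sum_h\Big(\max_{s,\mathbf a}\|(\mathbb P_h-\mathbb P'_h)(\cdot\mid s,\mathbf a)\|_1+\max_{s,\mathbf a,i}|(R_{h,i}-R'_{h,i})(s,\mathbf a)|\Big).$$
For an interval $I$, put $\Delta_I=\sum_{t,t+1\in I}\|M^{t+1}-M^t\|$, and let $\Delta=\Delta_{[T]}$. Let $L$ count the $t$ with $M^{t+1}\ne M^t$. Jiang et al. leave the aggregation over $(s,\mathbf a)$ implicit. Our upper bounds also hold for any larger distance, while our lower bound in $\Delta$ refers to this one. The standard simulation lemma gives
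$$|\mathrm{Gap}_t(\pi)-\mathrm{Gap}_{t'}(\pi)|\le 2H\Delta_I\qquad(t,t'\in I).\tag{1}$$

**Base algorithms.** We use the two assumptions of Jiang et al., with common constants $c\ge1$, $\sigma\ge2H$ and $p\ge2$. In their notation, $p=-\alpha$, $c=\max\{c_1,c_2\}$ and $\sigma=\max\{c_1^\Delta,c_2^\Delta,2H\}$. Below, $I$ is the interval occupied by a call. Given the past, each guarantee fails with probability at most $\delta/(8T)$, and $c$ absorbs the resulting logarithms.

**Assumption 1.** $\mathrm{Learn}(\epsilon)$ uses at most $c\epsilon^{-p}$ episodes. Its output satisfies $\mathrm{Gap}_t(\pi)\le\epsilon+\sigma\Delta_I$ for some $t\in I$.

**Assumption 2.** $\mathrm{Test}(\pi,D)$ uses at most $cD^{-2}$ episodes. It returns False if $\mathrm{Gap}_t(\pi)>2D+\sigma\Delta_I$ throughout $I$, and True if $\mathrm{Gap}_t(\pi)\le D-\sigma\Delta_I$ throughout $I$.

For CCE and CE in tabular Markov games, Jiang et al. (Section 5.1 and Appendix D) supply such oracles with $p=2$ and with $c,\sigma$ polynomial in $m,S,A,H$, up to logarithms. Their verification uses drift only through differences of values and visitation probabilities, which our distance controls.

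**Definition 1.** $N(\omega)$ is the least number of intervals, called *pieces*, in a partition of $[T]$ such that $\sigma\Delta_I\le\omega$ on every piece $I$.

Cutting at the switches, or cutting greedily, shows that
$$N(\omega)\le1+\min\{L,\sigma\Delta/\omega\}.\tag{2}$$

| Setting | Jiang et al. | This paper | Lower bound |
|---|---|---|---|
| Markov games, unknown $\Delta$ | $\Delta^{1/5}T^{4/5}$ | $\Delta^{1/4}T^{3/4}$ | $\Delta^{1/4}T^{3/4-o(1)}$ (Theorem 2) |
| Markov games, unknown $L$ | $L^{1/4}T^{3/4}$ | $L^{1/3}T^{2/3}$ | $L^{1/3}T^{2/3-o(1)}$ (Theorem 2) |
| Matrix games, unknown $\Delta$ | $\Delta^{1/5}T^{4/5}$ | $\Delta^{1/3}T^{2/3+1/J}$ | $\Delta^{1/3}T^{2/3}$ (Besbes et al.) |

*Table 1: CCE and CE regret for $1\le\Delta,L\le T$ and fixed $J$. Factors polynomial in $m,S,A,H,\log T$ are omitted.*

## 3 Challenges in Improving the Rate

The algorithm of Jiang et al. ties its accuracy to the time since the last restart. A segment of length $n$ is charged regret $n^{3/4}$ but certifies only $n^{-1/4}$ variation. We instead let each failed test account for as much regret as one call to Learn, and set the accuracy by counting failures.

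For a lower bound, the usual method is to concatenate independent hard games. If each replacement costs constant variation, there are about $\Delta$ segments. Each forces regret at most about $(T/\Delta)^{2/3}$, so the total is only $\Delta^{1/3}T^{2/3}$. We need a single game in which each perturbation of size $\epsilon$ forces a fresh payment of $\epsilon^{-2}$, whatever has been learned before.

In matrix games, the task is to avoid that payment. No-regret dynamics do not suffice, because their individual iterates can have constant gap. The exploratory policies must themselves be near equilibrium.

## 4 Unknown Non-Stationarity Budget

### 4.1 Randomized Auditing

Our algorithm monitors a *proposer*, which may be any procedure that suggests policies.

**Algorithm 1 (Auditing).**

1. Let $\epsilon$ be the smallest number in $\{2^j:j\in\mathbb Z\}$ with $\epsilon^{p+1}T\ge c$.
2. If $\epsilon>1/4$, play any product policy until the end. Otherwise begin a *phase* by initializing the proposer with $\epsilon$.
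3. Obtain $\pi$ from the proposer, which may first call Learn. Play $\pi$ for one *regular* episode and pass the feedback to the proposer.
4. Select at most one power of two $D\in[4\epsilon,1]$, each with probability $\epsilon^pD/(2c)$. If one is selected, run $\mathrm{Test}(\pi,D)$ to completion. The answer False is an *alarm*.
5. If the phase has had $Q(\epsilon)=\lceil\epsilon^{p+1}T/c\rceil$ alarms, double $\epsilon$ and go to Step 2. Otherwise go to Step 3.

**Lemma 1.** Fix any proposer and any $\omega\in(0,1]$, and let $\bar\epsilon$ be the final value of $\epsilon$. Under Assumption 2, with probability at least $1-\delta/2$, the regret outside calls to Learn is
$$\widetilde O\big(H[(\bar\epsilon+\omega)T+cN(\omega)/\omega]\big).$$

### 4.2 Main Algorithm

The *learn-and-commit* proposer calls $\mathrm{Learn}(\epsilon)$ at the start of a phase and after each alarm that does not end the phase. It always proposes the latest output.

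**Theorem 1.** Under Assumptions 1 and 2, Algorithm 1 with this proposer satisfies, with probability at least $1-\delta$,
$$\mathrm{Regret}(T)=\widetilde O\Big(H\inf_{0<\omega\le1}\{\omega T+cN(\omega)\omega^{-p}\}\Big).$$
In particular,
$$\mathrm{Regret}(T)=\widetilde O\Big(Hc^{\frac1{p+1}}T^{\frac p{p+1}}+H\min\Big\{(cL)^{\frac1{p+1}}T^{\frac p{p+1}},\ (c\sigma\Delta)^{\frac1{p+2}}T^{\frac{p+1}{p+2}}\Big\}\Big).$$

*Remark 1.* For $p=2$ this gives the first two rows of Table 1. For $p=3$ the exponents equal those of Jiang et al., but the dependence on the learning constant drops from linear to a fifth root (for $\Delta$) or a fourth root (for $L$). The factor $H$ appears because we charge an exploratory episode $H$, whereas they charge $O(1)$.

*Remark 2.* If there are $L'$ arbitrary jumps and the remaining changes total $\Delta'$, then $N(\omega)\le1+L'+\sigma\Delta'/\omega$. Knowledge of $T$ can be removed by restarting with horizons $1,2,4,\dots$, since passing to a subinterval does not increase $N(\omega)$.

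## 5 Lower Bound for Markov Games

**Theorem 2.** There is a function $\Xi(T)=\exp(O(\sqrt{\log T}\log\log T))$ with the following property. Let $T$ be large and $0\le L,\Delta\le T$. For every algorithm playing Markov policies, there is a sequence of games with at most $L$ switches, variation at most $\Delta$, $S=2$, $H=O(\log^2T)$ and $m,A\le\Xi(T)$, on which the CCE regret satisfies
$$\mathbb E\,\mathrm{Regret}(T)\ge\frac{T^{2/3}+\min\{L^{1/3}T^{2/3},\Delta^{1/4}T^{3/4}\}}{\Xi(T)}.$$
The algorithm may be centralized and may know all the differences $M^{t+1}-M^t$ in advance.

*Remark 3.* The bound also applies to CE and NE regret. Since $\Xi(T)=T^{o(1)}$, it rules out regret $\mathrm{poly}(m,S,A,H)\,T^{3/4-a}$ at $\Delta=1$ for every $a>0$. It does not restrict bounds that pay for $\prod_iA_i$.

### 5.1 The Hard Game

Each step has a gate whose password depends on the policy at later steps. The players who read the later policy are a sequential version of imitation gadgets such as that of Babichenko (2016). The cells below are the classical brick covering from dimension theory.

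Fix a number of blocks $B\in[T]$, and set
$$u=\lceil\sqrt{\log_2T}\rceil+1,\qquad r=\lceil7\log_2T\rceil,\qquad H=1+u\big(u(r+1)+1\big),$$
$$\rho=\frac1{4H},\qquad\gamma_0=\frac{5^{-u}}4,\qquad n=\lceil(T/B)^{2/3}\rceil,\qquad\epsilon=\frac1{\sqrt{32n}}.$$
A grid width $\eta$ and a password length $K$ are chosen at the end.

Play starts in the *live* state. The other state is absorbing and pays nothing, so we describe only the live state. Each player's action matters at a single step, and unspecified rewards are zero. Step $h$ has a *signal* $\phi_h(\mathbf a)\in[0,1]^{k_{h-1}}$.

**The last step.** Split $[T]$ into $B$ blocks of length at least $\lfloor T/B\rfloor$. Give them distinct binary labels of length $k_{H-1}=\lceil\log_2T\rceil$. At step $H$, one player for each label position chooses a bit and receives $\epsilon$ if it matches the current label. The signal $\phi_H$ is the vector of chosen bits. Nothing else in the game depends on the episode.

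**Cells.** A *context* at step $h<H$ is a point $x\in\{0,\eta,\dots,1\}^{k_h}$. The grid value $i\eta$ is a *wall* of color $\lfloor i/7\rfloor\bmod(k_h+1)$. The color of $x$ is the least color for which no coordinate of $x$ is a wall. It exists because there are $k_h+1$ colors.

Deleting the walls of color $\chi$ splits the grid into boxes. The contexts of color $\chi$ in one such box form a *cell*. In the sup norm, cells have diameter at most $7k_h\eta$, and distinct cells of one color are at least $8\eta$ apart. Each cell $v$ of each step has an independent uniform password $\kappa_v\in\{\pm1\}^K$, fixed for all episodes.

**Players at step $h<H$.**

- For $j\in[k_h]$, *bettor* $j$ chooses a grid value $b_j$. She receives $\frac{\rho}{2k_h}(1-b_j^2)$ now, and $\phi_{h+1,j}$ at step $h+1$ if play is still live.
- For $j\in[k_h]$, *scribe* $j$ chooses a grid value $x_j$ and receives $\mathbf 1\{|x_j-b_j|\le\eta\}$.
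- For each color $\chi$, a *team* of $K$ players chooses $y_\chi\in\{\pm1\}^K$, one sign per player.

Suppose that $x$ lies in cell $v$ of color $\chi$. A fresh *hint* $\zeta\in\{\pm1\}^K$ is drawn, whose entries independently agree with $\kappa_v$ with probability $\frac12+\epsilon$. Member $l$ of team $\chi$ receives $\mathbf 1\{y_{\chi,l}=\zeta_l\}$. The gate indicator is $o=\mathbf 1\{y_\chi=\kappa_v\}$, and play remains live with probability
$$\frac{(1-\rho)(1+o)}2+\frac\rho{k_h}\sum_jb_j.\tag{3}$$

**Signals.** At a *copy step*, $\phi_h=(x,o)$. At a *stretch step*,
$$\phi_h=F(x):=\Big(\tfrac{1+\cos(2^ix_j)}2,\ \tfrac{1+\sin(2^ix_j)}2\Big)_{j\in[k_h],\ 0\le i\le\lceil\log_2(1/\gamma_0)\rceil}.$$
Going backward from step $H-1$, place $u$ groups of $r+1$ copy steps and then one stretch step. Use this pattern $u$ times in all.

**Remaining parameters.** The dimensions do not depend on $\eta$, and $k:=\max_hk_h=e^{O(u\log u)}$. Let $1/\eta$ be the least integer for which
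$$\eta\le\rho,\qquad\tau:=(13k+4r+4)\eta\le\gamma_0/40.$$
There are $\mathcal N\le H(1+1/\eta)^k$ cells in total. Let $K$ be the least integer with $\mathcal NT(1+8\mathcal N)(3/4)^K\le1/10$. Then $1/\eta$, $K$, $m$ and $A$ are all $e^{O(u\log u)}$.

*Remark 4.* An accurate equilibrium must open the gates, and learning a password takes $n$ visits to its cell. A cheap visit requires other passwords at earlier steps. These requirements branch until they exceed $T$. Only expensive visits can cut the branching, and each cell learned that way helps at most one branch at a time. This is why the cost adds up over the $B$ labels.

## 6 Faster Tracking in Matrix Games

Let $H=1$ and $d=\sum_iA_i^2$.

**Theorem 3.** For every integer $J\ge1$, there is an algorithm that does not know $\Delta$ and whose CE regret is, with probability at least $1-\delta$, at most
$$\big(dJ\log(dJT/\delta)\big)^{O(J)}\,(1+\Delta)^{1/3}\,T^{2/3+1/J}.$$

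The algorithm is Algorithm 1 with a different proposer. Define $g(\pi)\in[-1,1]^d$ by
$$g_{iab}(\pi)=\mathbb E_{\mathbf a\sim\pi}\big[\mathbf 1\{a_i=a\}\big(R_i(b,\mathbf a_{-i})-R_i(\mathbf a)\big)\big].$$
The CE gap equals $\max_i\sum_a\max_bg_{iab}(\pi)$, which is at most $\|g(\pi)_+\|_1$.

For $y\in(0,\infty)^d$, let $\nu(y)$ be the product distribution whose factors solve the stationarity equations $\sum_a\nu_i(a)y_{iab}=\nu_i(b)\sum_ay_{iba}$. Collecting the coefficient of each $R_i(b,\nu_{-i})$ shows that, in every game,
$$\langle y,g(\nu(y))\rangle=0.\tag{4}$$
This identity is due to Hart and Schmeidler (1989). Papadimitriou and Roughgarden (2008) combine it with cutting planes. We nest such searches so that each query is a coarse equilibrium, or else needs few samples.

To play a mixture of these products, draw a component $\nu$ and then $\mathbf a\sim\nu$. With observed reward $r_i$, an unbiased estimate of $g_{iab}$ is
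$$r_i\big(\mathbf 1\{a_i=b\}\,\nu_i(a)/\nu_i(b)-\mathbf 1\{a_i=a\}\big).\tag{5}$$
For a phase with accuracy $\epsilon$ and a large absolute constant $C$, put
$$\iota=C\log\frac{dJT}\delta,\quad\Gamma=Cd(J+1)\iota,\quad\theta=T^{-1/J},\quad\xi=\frac{\theta\epsilon}{24J},\quad\beta_j=\frac dT+2(J-j)\xi .$$

**Protocol 1 ($\mathrm{Solve}(j,y)$).** If $j=J$, return $(\nu(y),d)$. Otherwise, for $s=1,2,\dots$:

1. Let $z_s$ be the centroid of $Z_s=\{z\in[0,1]^d:\ell_{s'}(z)>\beta_j-\xi\text{ for all }s'<s\}$.
2. Set $y'=y+\theta^jz_s$ and $(\mu_s,G_s)=\mathrm{Solve}(j+1,y')$.
3. Play $\mu_s$ for a *batch* of $n_s=\lceil4d^2\Gamma\theta^j/(\theta^{j+1}G_s+\xi)^2\rceil$ regular episodes. Let $\hat g$ be the average of (5), clipped to $[-1,1]^d$, and let $w_k=\sqrt{\Gamma/(n_sy'_k)}$.
4. Set $\bar g_s=\min\{\mathbf 1,\hat g+w\}$ coordinatewise, and
$$\alpha_s=\beta_{j+1}-\theta^{j+1}G_s-\theta^j\langle z_s,\hat g-w\rangle,\qquad\ell_s(z)=\alpha_s+\theta^j\langle z,\bar g_s\rangle .$$
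5. If some probability vector $\lambda$ on $[s]$ has $\max_{z\in[0,1]^d}\sum\lambda_{s'}\ell_{s'}(z)\le\beta_j$, return $\mu=\sum\lambda_{s'}\mu_{s'}$ and $G=\|(\sum\lambda_{s'}\bar g_{s'})_+\|_1$.

The proposer works in *cycles* of $T_1$ regular episodes, with $T_1$ given in Appendix C. In each cycle it runs $\mathrm{Solve}(0,\mathbf 1/T)$ and then proposes the output until the cycle ends. We make no claim about running time.

## 7 Conclusions

With polynomial dependence on the number of players, the optimal exponent of $T$ at constant variation is $3/4$ for Markov policies in Markov games. For correlated equilibria of matrix games, the infimum of achievable exponents is $2/3$. Neither upper bound needs to know the variation. We leave two questions open. First, can the factors $\Xi(T)$ and $T^{1/J}$ be made polylogarithmic? Second, our lower bound uses the Markov property of the policies played. Does it persist for history-dependent policies?

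## A Omitted Proofs in Section 4

Let $X_t\in\{0,1\}$ be adapted, with conditional means $p_t$. With probability at least $1-2e^{-\iota}$,
$$\sum X_t\le2\sum p_t+\iota,\qquad\sum p_t\le2\sum X_t+2\iota.\tag{6}$$
This is Markov's inequality for the supermartingales $\exp\sum(X_t-2p_t)$ and $\exp\sum(p_t/2-X_t)$. We apply (6) to $O(\log^2T)$ sequences, so $\iota=O(\log(T/\delta))$ suffices. We work on the event that these inequalities hold and that all of the at most $T$ oracle calls succeed.

**Proof of Lemma 1.** It suffices to bound the sum of the truncated gaps $G_t=\min\{1,\mathrm{Gap}_t(\pi^t)\}$ and multiply by $H$. Fix a partition attaining $N(\omega)$ and a phase with accuracy $\epsilon$. By Step 1, $c\epsilon^{-p}\le\epsilon T$ and $Q(\epsilon)\le2\epsilon^{p+1}T/c$.

By (6), at most $\epsilon^pDT/c+\iota$ tests of scale $D$ are started. Their total length is at most $\epsilon^pT/D+\iota c/D^2=O(\iota\epsilon T)$.

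Regular episodes with $G_t\le8\max\{4\epsilon,\omega\}$ contribute $O((\epsilon+\omega)T)$. Every other regular episode has $4D<G_t\le8D$ for a tested scale $D\ge\omega$. Call it *visible* if its window $\{t,\dots,t+\lfloor c/D^2\rfloor\}$ lies in one piece. At scale $D$, at most $N(\omega)c/D^2$ episodes are not visible. They contribute at most $8cN(\omega)/\omega$.

Consider a $D$-test started after a visible episode. By (1), the tested policy has gap above $4D-\omega\ge2D+\omega$ throughout the test, so the test raises an alarm. There are therefore at most $Q(\epsilon)$ such tests. Visibility is determined before the test is drawn, so (6) bounds the number $V_D$ of visible episodes by
$$V_D\,\epsilon^pD/(2c)\le2Q(\epsilon)+2\iota .$$
Their contribution is at most $8DV_D=O(\iota\epsilon T)$.

Now sum over the $O(\log T)$ scales and phases. If $\bar\epsilon>1/4$, the arbitrary play in Step 2 adds at most $T\le4\bar\epsilon T$. ∎

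**Proof of Theorem 1.** Fix an $\omega$ that attains the infimum within a factor of two. In each phase, Learn occupies at most $Q(\epsilon)c\epsilon^{-p}\le2\epsilon T$ episodes.

Consider a phase with $\epsilon\ge\omega$, and the interval from the start of a call to Learn to the next alarm. Suppose this interval lies in one piece. By Assumption 1 and (1), the learned policy has gap at most $\epsilon+2\omega\le D-\omega$ throughout, for every tested scale $D$. Then no test returns False, a contradiction.

These intervals are disjoint and each crosses a boundary between pieces. The phase therefore has fewer than $N(\omega)$ alarms, and it cannot end if also $\epsilon^{p+1}T/c\ge N(\omega)$. Hence
$$\bar\epsilon T\le2\max\Big\{\omega T,\ (cN(\omega))^{\frac1{p+1}}T^{\frac p{p+1}}\Big\}\le2\big(\omega T+cN(\omega)\omega^{-p}\big),$$
where the last step is the weighted AM–GM inequality. Lemma 1 gives the first claim.

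For the second claim, apply (2) with
$$\omega=\Big(\frac{c(L+1)}T\Big)^{\frac1{p+1}}\quad\text{or}\quad\omega=\max\Big\{\Big(\frac cT\Big)^{\frac1{p+1}},\Big(\frac{c\sigma\Delta}T\Big)^{\frac1{p+2}}\Big\}.$$
If the chosen value exceeds one, use $\mathrm{Regret}(T)\le HT$. ∎

## B Omitted Proofs in Section 5

All norms in this section are sup norms. For a Markov policy, let $w_h$ be the probability of being live at step $h$, and let $\pi_h$ be the action distribution in the live state. Put
$$q_h=\mathbb E_{\pi_{h+1}}\phi_{h+1}\quad(0\le h<H),\qquad o_h=\mathbb E_{\pi_h}o .$$
A context at step $h$ is *faithful* if $\|x-q_h\|\le3\eta$. Let $f_h$ be the $\pi_h$-probability of an unfaithful context. A superscript $t$ refers to $\pi^t$. Define $E_0=[T]$ and the decreasing sets
$$E_h=\{t:\ w_h^t\ge T^{-2}\text{ and }f_{h'}^t\le\eta\text{ for all }1\le h'\le h\}.$$

### B.1 Incentives

**Lemma 2.** Let $\Lambda=9(k+1)^3K/(\rho\eta^2)$. For every Markov policy and $1\le h<H$,
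$$w_hf_h\le\Lambda\,\mathrm{Gap},\qquad w_h(1-o_h)\le\Lambda\,\mathrm{Gap}/\epsilon .$$
If $\mathrm{Gap}_t(\pi^t)\le\epsilon\eta/(2\Lambda)$, then $t\in E_{H-1}$ and $q_{H-1}^t$ is within $1/4$ of the current label.

**Proof.** By (3) and the Markov property, bettor $j$'s expected payoff given the joint action at step $h$ is $-\frac\rho{2k_h}(b_j-q_{h,j})^2$ plus terms free of $b_j$. Let $\bar q$ be a grid point nearest to $q_{h,j}$. Switching to $\bar q$ never hurts her, and it gains at least $\rho\eta^2/k$ when $|b_j-\bar q|\ge2\eta$. Thus
$$w_h\,\pi_h(|b_j-\bar q|>\eta)\le k\,\mathrm{Gap}/(\rho\eta^2).$$
Scribe $j$'s deviation to $\bar q$ gives
$$w_h\,\pi_h(|x_j-b_j|>\eta)\le\mathrm{Gap}+w_h\,\pi_h(|b_j-\bar q|>\eta).$$
Outside these two events, $|x_j-q_{h,j}|\le3\eta$. Summing over $j$ yields $w_hf_h\le3k^2\,\mathrm{Gap}/(\rho\eta^2)$.

Faithful contexts are within $6\eta$ of each other, so they meet at most one cell $v$ of each color $\chi$. If they meet one, let member $l$ of team $\chi$ deviate to $\kappa_{v,l}$. This gives
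$$2\epsilon w_h\big[\pi_h(x\in v\text{ is faithful},\ y_{\chi,l}\ne\kappa_{v,l})-f_h\big]\le\mathrm{Gap}.$$
A union bound over $\chi$ and $l$ yields
$$w_h(1-o_h)\le w_hf_h+(k+1)K\big(\mathrm{Gap}/(2\epsilon)+w_hf_h\big)\le\Lambda\,\mathrm{Gap}/\epsilon .$$

Now let $\mathrm{Gap}\le\epsilon\eta/(2\Lambda)$. Whenever $w_h\ge1/2$, both $f_h$ and $1-o_h$ are at most $\eta\le\rho$, so (3) gives $w_{h+1}\ge w_h-2\rho$. Since $w_1=1$ and $2\rho H=1/2$, induction gives $w_h\ge1/2$ at every step. Hence $t\in E_{H-1}$. Finally, last-step player $j$ can gain $w_H\epsilon$ times the distance from $q_{H-1,j}$ to her label bit. That distance is therefore at most $1/4$. ∎

### B.2 Passwords Cannot Be Guessed

An episode *visits* a cell $v$ of step $h$ if it is live at step $h$ and $x\in v$. The cell is *ripe* at episode $t$ if it has had at least $n$ visits before $t$.

**Lemma 3.** With probability at least $9/10$, the following event $\mathcal G$ holds: for all $t$ and $h$,
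$$\pi_h^t(o=1\text{ and the cell of }x\text{ is not ripe})\le1/8 .$$

**Proof.** Fix a cell $v$ of step $h$ and color $\chi$. Draw in advance the hints $\zeta^1,\zeta^2,\dots$ for its successive visits. Condition on all randomness other than these hints and $\kappa_v$.

Consider a shadow run in which $o$ is replaced by $0$ whenever $x\in v$. Stop it after the episode containing the $n$th visit to $v$, or at $T$. This run is a function of $\zeta^1,\dots,\zeta^n$.

List every string that team $\chi$ plays on a visit to $v$ in the shadow run. Add every $y$ for which some shadow policy has $\pi_h^t(x\in v,\ y_\chi=y)>1/(8\mathcal N)$. The list has at most $T(1+8\mathcal N)$ entries. If it misses $\kappa_v$, the real run agrees with the shadow run until the latter stops. In that case $\pi_h^t(x\in v,\ o=1)\le1/(8\mathcal N)$ for as long as $v$ is not ripe.

For one password bit, the two possible laws of its $n$ hints have KL divergence at most $16n\epsilon^2=1/2$. By Pinsker's inequality, the best guess of that bit is correct with probability at most $3/4$. The bits are independent, so the largest posterior probability of a password has expectation at most $(3/4)^K$. The list thus contains $\kappa_v$ with probability at most $T(1+8\mathcal N)(3/4)^K$. A union bound over the $\mathcal N$ cells finishes the proof. ∎

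### B.3 Branching

A visit at step $h$ of episode $t$ is *clean* if $t\in E_h$ and its context is faithful. Let $U$ count all other visits, and let $W\le U/n$ count the cells that receive at least $n$ of them. We call these cells *bought*. A cell that is ripe at $t$ and not bought had a clean visit before $t$.

Let $\mathrm{Pack}_h(\gamma)$ be the largest size of a subset of $E_h$ whose vectors $q_h^t$ are pairwise at least $\gamma$ apart.

**Lemma 4.** Suppose that $\mathcal G$ holds, steps $h-r,\dots,h$ are copy steps, and $\gamma_0\le\gamma\le1/4$. Then
$$\mathrm{Pack}_{h-r-1}(\gamma/5)\ge2\big(\mathrm{Pack}_h(\gamma)-W\big).$$

**Proof.** For a copy step $h'$ and $t\in E_{h'}$, we have
$$\|q_{h'-1}^t-(q_{h'}^t,o_{h'}^t)\|\le3\eta+f_{h'}^t\le4\eta.\tag{7}$$
Fix an optimal packing and an episode $t$ in it. By (3), a step whose gate opens with probability below $1/2$ multiplies the live probability by at most $4/5$. Since $w_h^t\ge T^{-2}>(4/5)^r$, some $l\in[h-r,h-1]$ has $o_l^t\ge1/2$.

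Starting from $s=t$, we walk backward through episodes in $E_l$. The walk continues while
$$o_l^s\ge1/4\quad\text{and}\quad\|q_l^s-q_l^t\|<\gamma/4 .$$
Because $1/4>1/8+\eta$, the event $\mathcal G$ provides a cell of step $l$ that is ripe at $s$ and contains a context faithful at $s$. If this cell is bought, discard $t$. Otherwise move to an earlier episode that visited it cleanly. That episode lies in $E_l$, and the move changes $q_l^s$ by at most $3\eta+7k\eta+3\eta\le13k\eta$.

By (7), every point of every cell used in this walk has its first $k_h$ coordinates within $\gamma/4+\tau<\gamma/2$ of $q_h^t$. Walks from different members of the packing therefore use different cells, and at most $W$ members are discarded.

Time decreases along a walk, so every remaining walk stops. Its endpoint $t'\in E_l$ satisfies
$$\|q_l^{t'}-q_l^t\|\le\gamma/4+13k\eta,\qquad\|(q_l^{t'},o_l^{t'})-(q_l^t,o_l^t)\|\ge\gamma/4 .$$
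By (7), the vectors $q_{h-r-1}^t$ and $q_{h-r-1}^{t'}$ are at least $\gamma/4-2\tau\ge\gamma/5$ apart. Both have their first $k_h$ coordinates within $\gamma/4+\tau$ of $q_h^t$. Vectors arising from different members of the packing are therefore at least $\gamma/2-2\tau\ge\gamma/5$ apart. All these episodes lie in $E_{h-r-1}$, so they form the required packing. ∎

**Lemma 5.** If $h$ is a stretch step, then $\mathrm{Pack}_{h-1}(1/4)\ge\mathrm{Pack}_h(\gamma_0)$.

**Proof.** The map $F$ is $1/\gamma_0$-Lipschitz. So for $t\in E_h$,
$$\|q_{h-1}^t-F(q_h^t)\|\le3\eta/\gamma_0+\eta\le1/40 .$$
If $\|q-q'\|\ge\gamma_0$, some admissible $i,j$ have $2^i|q_j-q'_j|\in[1,2]$. The corresponding chord of the unit circle has length at least $2\sin(1/2)$, so $\|F(q)-F(q')\|\ge\sin(1/2)/\sqrt2>1/3$. Finally, $1/3-2/40>1/4$. ∎

### B.4 Proof for Theorem 2

On $\mathcal G$, each of the $u^2$ groups of copy steps at least doubles the quantity $\mathrm{Pack}-2W$. Each stretch step restores the separation from $\gamma_0$ to $1/4$ without reducing the packing. No packing has more than $T<2^{u^2}$ members, so
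$$\mathrm{Pack}_{H-1}(1/4)\le2W\le2U/n .$$

Call a block *solved* if one of its episodes has gap at most $\epsilon\eta/(2\Lambda)$. By Lemma 2, choosing one such episode per solved block gives a $1/2$-separated subset of $E_{H-1}$. So on $\mathcal G$, at most $2U/n$ blocks are solved. Thus either $U\ge Bn/4$, or at least half of the blocks are unsolved. In the second case, $\mathrm{Regret}(T)\ge\epsilon\eta T/(8\Lambda)$. Markov's inequality gives
$$\frac9{10}\le\frac{4\,\mathbb EU}{Bn}+\frac{8\Lambda}{\epsilon\eta T}\,\mathbb E\,\mathrm{Regret}(T).\tag{8}$$

To bound $\mathbb EU$, condition on the passwords, the past and $\pi^t$. If $t\in E_h$, a visit that is not clean occurs at step $h$ with probability $w_hf_h\le\Lambda\,\mathrm{Gap}$. If $t\notin E_h$, it occurs with probability $w_h$. In that case either $w_h<T^{-2}$, or some $h'\le h$ has $f_{h'}>\eta$, which gives $w_h\le w_{h'}\le\Lambda\,\mathrm{Gap}/\eta$. Hence
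$$\mathbb EU\le H/T+(H\Lambda/\eta)\,\mathbb E\,\mathrm{Regret}(T).$$
Both $Bn$ and $8\epsilon T$ are at least $B^{1/3}T^{2/3}$. For large $T$, (8) therefore yields
$$\mathbb E\,\mathrm{Regret}(T)=\Omega\Big(\frac{\eta}{H\Lambda}B^{1/3}T^{2/3}\Big).$$
Some fixed choice of passwords attains this bound, and $H\Lambda/\eta=e^{O(u\log u)}$.

It remains to choose $B=\min\{T,\ 1+\lfloor\min(L,\Delta^{3/4}T^{1/4})\rfloor\}$. There are $B-1\le L$ switches, each of size $\epsilon$. If $B\ge2$, the total variation is $(B-1)\epsilon\le(B-1)^{4/3}T^{-1/3}\le\Delta$. The changes do not depend on the passwords, so they may be announced. Finally,
$$B^{1/3}T^{2/3}\ge\max\big\{T^{2/3},\ \min(L^{1/3}T^{2/3},\Delta^{1/4}T^{3/4})\big\}.\qquad∎$$

## C Omitted Proofs in Section 6

### C.1 Single Cycle Analysis

**Lemma 6.** There is a deterministic $\kappa_0=(dJ\iota)^{O(J)}$ such that $\mathrm{Solve}(0,\mathbf 1/T)$, including its recursive calls, satisfies
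$$\sum n_s\le\kappa_0/\xi^2,\qquad\sum n_sG_s\le\kappa_0/(\theta\xi).$$

**Proof.** Since $y'\ge\theta^jz_s$, the choice of $n_s$ gives
$$2\theta^j\langle z_s,w\rangle\le2d\sqrt{\theta^j\Gamma/n_s}\le\theta^{j+1}G_s+\xi .$$
Hence $\ell_s(z_s)\le\beta_{j+1}+\xi=\beta_j-\xi$, so each cut removes the centroid. By Grünbaum (1960), a half-space containing the centroid of a convex body contains at least a $1/e$ fraction of its volume. Thus $\mathrm{vol}(Z_{s+1})\le(1-1/e)^s$.

Suppose the call does not return at iteration $s$. The minimax theorem gives $z^*$ with $\ell_{s'}(z^*)>\beta_j$ for all $s'\le s$. Each $\ell_{s'}$ varies by at most $d$ over the cube. So $Z_{s+1}$ contains $(1-\xi/d)z^*+(\xi/d)[0,1]^d$, which has volume $(\xi/d)^d$.

A call therefore has at most $s_0=1+3d\log(d/\xi)$ iterations, and there are at most $Js_0^J$ batches. Using $G_s\le d$ and $(x+\xi)^2\ge4x\xi$, each batch satisfies
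$$n_s\le1+4d^2\Gamma/\xi^2,\qquad n_sG_s\le d+d^2\Gamma/(\theta\xi).\qquad∎$$

Set $T_1=\lceil\kappa_0/\xi^2\rceil$. Within a cycle, let $g$ refer to the game of its first episode. Let $v$ be the variation between its first and last episodes, including any intervening tests.

**Lemma 7.** With probability at least $1-\delta/4$, every output $(\mu,G)$ of a call $\mathrm{Solve}(j,y)$ satisfies
$$\|g(\mu)_+\|_1\le G+2dv,\qquad\langle y,g(\mu)\rangle+\theta^jG\le\beta_j+2d(J-j)v .$$

**Proof.** Every component of $\mu_s$ has the form $\nu(y'')$, with $y''\ge y'$ and $\|y''\|_1\le Y:=d(J+1)$. Stationarity gives $\nu_i(a)y''_{iab}\le\nu_i(b)Y$. So coordinate $k$ of (5) has absolute value at most $Y/y'_k$. Its expected absolute value is at most $2$, so its second moment is at most $2Y/y'_k$.

By the martingale Bernstein inequality, the batch average differs from the average of its conditional means by $O(\sqrt x+x)$, where $x=Y\iota/(n_sy'_k)$. After clipping, the error is also at most $2$, so it is $O(\sqrt x)$. Each conditional mean is within $2v$ of $g_k(\mu_s)$. A union bound over batches and coordinates gives
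$$|\hat g_k-g_k(\mu_s)|\le w_k+2v .$$

We now use downward induction on $j$. For $j=J$, the claims follow from $g\in[-1,1]^d$, (4) and $\theta^Jd=\beta_J$. For $j<J$, we have $g(\mu_s)\le\bar g_s+2v\mathbf 1$, and averaging with $\lambda$ proves the first claim. The induction hypothesis gives
$$\langle y,g(\mu_s)\rangle=\langle y',g(\mu_s)\rangle-\theta^j\langle z_s,g(\mu_s)\rangle\le\alpha_s+2d(J-j)v .$$
The stopping rule says exactly that $\sum\lambda_s\alpha_s+\theta^jG\le\beta_j$. Averaging proves the second claim. ∎

By Lemma 7, each episode of a batch has gap at most $G_s+(2d+2)v$. At the top call, $|\langle\mathbf 1/T,g(\mu)\rangle|\le d/T$. So the committed policy has gap at most $2d/T+2J\xi+O(dJv)$.

A phase has at most $T/T_1+1$ cycles, and their variations sum to at most $\Delta$. By Lemma 6, its regular episodes satisfy
$$\sum_t\mathrm{Gap}_t(\pi^t)\le\frac{\xi T}\theta+\frac{\kappa_0}{\theta\xi}+2d+2J\xi T+O(dJT_1\Delta)\le\frac{\epsilon T}8+\frac{\kappa_1(1+\Delta)}{\epsilon^2},\tag{9}$$
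where $\kappa_1=(dJ\iota)^{O(J)}T^{2/J}$.

### C.2 Proof for Theorem 3

We first give a tester. Play $\pi$ for $O(d^2\iota/D^2)$ episodes. For each pair $(i,b)$, spend as many episodes drawing a recommendation from $\pi$, recording it, and letting player $i$ play $b$. By Hoeffding's inequality, this estimates every $g_{iab}(\pi)$ within $D/(2d)+2\Delta_I$. Return False exactly when the estimated CE gap exceeds $3D/2$. Assumption 2 then holds with $c=O(d^3\iota)$ and $\sigma=2d$. Run Algorithm 1 with these constants and $p=2$.

Fix a phase with accuracy $\epsilon$ and a partition attaining $N(\epsilon)$. Call a $D$-test after regular episode $t$ *suspect* if $\mathrm{Gap}_t(\pi^t)>D/2$, or if the window $\{t,\dots,t+\lfloor c/D^2\rfloor\}$ does not lie in one piece. During any other test, the gap is at most $D/2+\epsilon\le D-\epsilon$, so the answer is True. Every alarm therefore comes from a suspect test.

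The conditional probabilities of starting a suspect test sum to at most
$$\frac{2\epsilon^2}c\sum_t\mathrm{Gap}_t(\pi^t)+\sum_D\frac{N(\epsilon)c}{D^2}\cdot\frac{\epsilon^2D}{2c},$$
where $t$ ranges over the regular episodes of the phase. The second sum is at most $\epsilon N(\epsilon)\le1+\sigma\Delta$. By (6) and (9), the phase has at most
$$\frac{\epsilon^3T}{2c}+\kappa_2(1+\Delta)$$
alarms, where $\kappa_2=O(\kappa_1+\sigma+\iota)$. This is below $Q(\epsilon)$ once $\epsilon^3T>2c\kappa_2(1+\Delta)$. Hence
$$\bar\epsilon=O\big((c\kappa_2(1+\Delta)/T)^{1/3}\big).$$

The theorem is trivial if $1+\Delta>T$. Otherwise apply Lemma 1 with $\omega=((1+\Delta)/T)^{1/3}$, noting that this proposer never calls Learn. By (2), $N(\omega)/\omega\le(1+\sigma\Delta)/\omega^2$. So with probability at least $1-\delta$,
$$\mathrm{Regret}(T)=\widetilde O\Big(\big((c\kappa_2)^{1/3}+c\sigma\big)(1+\Delta)^{1/3}T^{2/3}\Big).$$
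Since $\kappa_2^{1/3}=(dJ\iota)^{O(J)}T^{2/(3J)}$, this proves the stated bound. ∎
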